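# Computational Limits on Improving Frequency Domain Riccati Perturbation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton, Balzano and Seiler recently gave an explicit frequency domain constant that bounds the spectral norm sensitivity of the discrete algebraic Riccati equation (DARE). We ask how much of the slack in this constant an efficient method can remove. We show that it is NP-hard to distinguish problems on which their constant is within a factor 500 of optimal from problems on which it is too large by any prescribed larger factor. Under the gap exponential time hypothesis, every polynomial-time bound is too large by a power of the state dimension on some problems, with an exponent that depends on the bound. The hard problems have stable dynamics of norm at most 3, identity input and state cost matrices, and a large control cost. We find the exact limit when only the square root factor of the state cost is perturbed and the state cost is positive definite with condition number at most $\chi$. Given the optimal gain, one Lyapunov equation yields a bound within a factor $(\chi^{1/4}+\chi^{-1/4})/2$ of optimal, and no smaller constant factor is possible in polynomial time unless P = NP.

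## I. Introduction

A linear-quadratic regulator (LQR) is usually designed from an inexact model. Perturbation bounds for the discrete algebraic Riccati equation (DARE) turn the model error into a guarantee on the optimal cost. A useful bound should be easy to evaluate and close to the true sensitivity of the problem at hand.

Many bounds meet the first requirement. Konstantinov et al. [2], Mania et al. [3], and Simchowitz and Foster [4] give explicit estimates. Newton, Balzano and Seiler [1] give one in terms of the peak of the closed-loop resolvent. They assume only detectability of the state cost, and they measure changes in that cost through its square root factor. Upper and lower estimates based on auxiliary Lyapunov equations go back to [5], [6], and exact formulas are available in the Frobenius norm [7]. NP-hardness is classical for interval uncertainty [8], [9]. To our knowledge, it has not been shown for the DARE with the unstructured spectral norm perturbations of [1].

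This letter shows that the two requirements conflict, under standard complexity assumptions. For every polynomial-time bound there are problems on which it improves the constant of [1] by a factor of at most 500, although that constant is arbitrarily far from optimal. For perturbations of the square root factor of a positive definite state cost, we determine the best achievable factor exactly.

Section II defines the optimal constant. Section III encodes a Boolean formula in the closed-loop resolvent of an LQR problem. Section IV computes the sensitivity of that problem and proves the two theorems. The combinatorial step, which adapts a method of Dinur and Steurer [13], is in the Appendix.

## II. Problem Formulation

All data and perturbations are real. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. An LQR problem consists of dynamics $x_{t+1}=Ax_t+Bu_t$ with $n$ states and a stage cost $x^\top Qx+u^\top Ru$, where $Q=C^\top C$.

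**Assumption II.1.** $R\succ0$, $(A,B)$ is stabilizable, and $(C,A)$ is detectable.

Under this assumption the DARE

$$P=A^\top PA+Q-A^\top PB(R+B^\top PB)^{-1}B^\top PA$$

has a unique stabilizing solution $P\succeq0$. The optimal gain is $K=(R+B^\top PB)^{-1}B^\top PA$, and $x^\top Px$ is the optimal cost from $x$. Define

$$L:=A-BK,\qquad \Phi(w):=(I-wL)^{-1},\qquad \hat c:=\max_{|w|=1}\|\Phi(w)\|.$$

By the maximum principle, $\hat c$ is the frequency domain constant of [1].

Let $P'$ be the solution for the data $(A',B',C',R)$. The optimal perturbation constant is

$$\kappa:=\lim_{\epsilon\downarrow0}\frac1\epsilon\sup\big\{\|P'-P\|:\ \|A'-A\|,\|B'-B\|,\|C'-C\|\le\epsilon\big\}.$$

Define $\kappa_C$ in the same way with $A'=A$ and $B'=B$. Any valid estimate $\|P'-P\|\le\beta\epsilon+o(\epsilon)$ has $\beta\ge\kappa$. The main theorem of [1] is such an estimate, with coefficient

$$\beta_0:=4\sqrt{\|P\|+1}\;\hat c\,(1+\alpha)\Big[1+8\hat c+4\hat c\big(\|C\|+\|R^{1/2}\|\alpha\big)\Big],\tag{1}$$

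where $\alpha:=\|R^{-1}\|(\|B\|+1)(\|P\|+1)(\|A\|+1)$. An *efficient bound* is a deterministic polynomial-time algorithm that maps rational LQR data to a rational number $\beta\ge\kappa$.

For vector functions on the unit circle with real Fourier coefficients, let $\langle f,h\rangle=\sum_t f_t^\top h_t$ be the $L_2$ inner product and let $\|f\|_2$ be the associated norm. The next lemma is the standard first-order formula, written in the frequency domain.

**Lemma II.2.** *Under Assumption II.1, $P$ is a smooth function of the data. Its derivative $\dot P$ in the direction $(\Delta_A,\Delta_B,\Delta_C)$ satisfies*

$$\tfrac12x^\top\dot Px=\big\langle\Phi^*(Q+K^\top RK)\Phi x,\ w(\Delta_A-\Delta_BK)\Phi x\big\rangle+\langle C\Phi x,\Delta_C\Phi x\rangle.\tag{2}$$

*Hence $\kappa$ is the maximum of $|x^\top\dot Px|$ over unit vectors $x$ and contractions $\Delta_A,\Delta_B,\Delta_C$.*

*Proof.* The linearization of the DARE in $P$ is $W\mapsto W-L^\top WL$. It is invertible because $L$ is Schur, so the implicit function theorem gives smoothness. By Parseval's identity, $x^\top Px=\langle\Phi x,(Q+K^\top RK)\Phi x\rangle$. The gain $K$ minimizes this expression over stabilizing gains, so we may differentiate with $K$ held fixed. Then $\dot\Phi=w\Phi(\Delta_A-\Delta_BK)\Phi$, which gives (2). ∎

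Finally, we state the complexity background. A *formula* is a conjunction of $M$ clauses with three literals each. It is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma M$ clauses.

- The PCP theorem [10] states that, for some $\gamma>0$, it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable formulas.
- The gap exponential time hypothesis (Gap-ETH) [11], [12] asserts that, for some $\gamma,\nu>0$, no algorithm distinguishes them in time $O(2^{\nu M})$. We use it only for deterministic algorithms.

## III. Encoding a Formula in the Resolvent

A *lossless pair* consists of matrix polynomials $F(w)=\sum_{k=1}^\ell F_kw^k$ and $G(w)=\sum_{k=1}^\ell G_kw^k$, with real coefficients and the same number of rows, such that

$$F^*F=I,\qquad G^*G=I,\qquad DF=F,\qquad DG=0$$

on the unit circle. Here $D$ is a constant diagonal matrix with entries in $\{0,1\}$. The *value* of the pair is

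$$\lambda:=\max_{\|y\|,\|z\|,\|Z\|\le1}\sum_k(F_ky)^\top ZG_kz=\max_{\|y\|=\|z\|=1}\Big\|\sum_kF_ky\,(G_kz)^\top\Big\|_*.\tag{3}$$

The Cauchy–Schwarz inequality gives $\lambda\le1$. The following lemma is proved in the Appendix.

**Lemma III.1.** *Given a formula with $M$ clauses and an integer $1\le r\le M$, set $N:=(2M/r)^r$. In time $N^{O(1)}$ one can construct a lossless pair, with entries that are signed square roots of rationals, such that*

*(a) $\lambda=1$ if the formula is satisfiable;*

*(b) $\lambda\le e^{-\gamma r/12}$ if the formula is $\gamma$-unsatisfiable.*

A lossless pair has many coefficients, whereas an LQR problem has one state matrix. We therefore play the coefficients out in time, using a tapped delay line between two amplifiers.

Fix $\theta\ge1$ and a positive integer $m$. Define

$$T:=8m(\ell+1),\qquad g:=2^{3m},\qquad\delta:=\theta T^22^{-m},\qquad\sigma:=\sum_{i=0}^{m-1}4^{-i}.$$

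We always take $m$ large enough that $\delta\le1/50$. In particular, $m\ge2$ and $5/4\le\sigma<4/3$.

Let $H(w)=\sum_{t=8m}^TH_tw^t$ have real coefficients and satisfy $\|H(w)\|\le\theta$ on the unit circle. The state consists of blocks $s_0,\dots,s_T$ in the input space of $H$ and blocks $q_0,\dots,q_{3m}$ in its output space. Define a nilpotent matrix $A_0$ by the updates

$$\begin{aligned}
s_0^+&=0,& s_{i+1}^+&=2s_i\ \ (0\le i<m),\qquad s_{i+1}^+=s_i\ \ (m\le i<T),\\
q_0^+&=2^{-m}\textstyle\sum_tH_ts_t,\quad& q_{i+1}^+&=2q_i\ \ (0\le i<3m).
\end{aligned}$$

Let $S_i$ and $E_i$ be the inclusions of the blocks $s_i$ and $q_i$ in the state space, and set

$$X(w):=\sum_{j=0}^{m-1}2^{-j}w^{3m-j}E_{3m-j},\qquad Y(w):=\sum_{i=0}^{m-1}(2w)^{-i}\big(E_i^\top+wH(w)S_i^\top\big).$$

On the unit circle, $X^*X=\sigma I$ and $YY^*=\sigma(I+HH^*)$. Thus $\|XY\|\le\sqrt2\sigma\theta<1.89\,\theta$. The next lemma shows that $gXY$ approximates the optimal closed-loop resolvent.

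**Lemma III.2.** *Let $\|A-A_0\|\le g^{-2}/2$, $\|B\|\le1$, $\|C\|\le\theta^2$ and $R=g^{10}I$. Then $A$ is Schur, $\|A\|\le3$, $\|P\|\le4\theta^6g^2$ and $\|K\|\le g^{-6}$. On the unit circle,*

$$\|g^{-1}\Phi-XY\|\le3\delta,\qquad\|\Phi\|\le2\theta g.\tag{4}$$

*Proof.* Parseval's identity gives $\|\sum_tH_tH_t^\top\|\le\theta^2$. Hence $\|A_0\|\le2+2^{-m}\theta$, and so $\|A\|\le3$.

The nonzero blocks of $\Phi_0:=(I-wA_0)^{-1}$ are as follows.

| From | To | Block |
|---|---|---|
| $s_i$ | $s_j$, $j\ge i$ | $2^{\min(j,m)-\min(i,m)}w^{j-i}I$ |
| $q_i$ | $q_j$, $j\ge i$ | $(2w)^{j-i}I$ |
| $s_i$ | $q_j$ | $2^{j-\min(i,m)}w^{j+1-i}\sum_{t\ge i}H_tw^t$ |

The blocks from $s_i$ or $q_i$ to $q_j$ with $i<m$ and $j>2m$ form exactly $gXY$. Every other block has norm at most $2^{2m}T\theta$, and there are at most $2T$ block rows and columns. Therefore $\|\Phi_0-gXY\|\le2\delta g$ on the circle. By the maximum principle, $\|\Phi_0\|\le2\theta g$ on the closed disk.

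Now let $L'$ be any matrix with $\|L'-A_0\|\le g^{-2}$. Since $2\theta/g\le1/2$, a Neumann series shows that $I-wL'$ is invertible on the closed disk, and that

$$\|(I-wL')^{-1}-\Phi_0\|\le2(2\theta g)^2g^{-2}=8\theta^2\le\delta g.$$

So $L'$ is Schur, and $(I-wL')^{-1}$ satisfies both bounds in (4).

First take $L'=A$. This verifies Assumption II.1, and the cost of the zero gain gives $\|P\|\le\|C\|^2(2\theta g)^2\le4\theta^6g^2$. Consequently,

$$\|K\|\le\|R^{-1}\|\|B\|\|P\|\|A\|\le12\theta^6g^{-8}\le g^{-6}.$$

We may therefore take $L'=A-BK$, which proves (4). ∎

We will use the following notation for a unit state vector $x$:

$$Yx=\zeta+wH\xi,\qquad\zeta:=\sum_{i<m}(2w)^{-i}E_i^\top x,\qquad\xi:=\sum_{i<m}(2w)^{-i}\xi_i,\qquad\xi_i:=S_i^\top x.\tag{5}$$

Note that $\|\zeta\|_2^2+\|\xi\|_2^2\le1$.

## IV. Main Results

A perturbation of $A$ can connect the end of the second amplifier to its beginning. To first order, the cost then changes by a correlation between the signal in that amplifier and a copy delayed by $3m+1$ steps. We place $F$ and $G$ exactly this far apart. Given a lossless pair, take $\theta=1$ and

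$$H(w):=\big[\,w^{3m+1}F(w^{8m})\quad G(w^{8m})\,\big].\tag{6}$$

The ranges of $F$ and $G$ are orthogonal, so $H^*H=I$.

**Lemma IV.1.** *Consider a problem as in Lemma III.2, with $\theta=1$, $C=I$ and $H$ given by (6). There is an absolute constant $c_0\ge1$ such that*

$$\lambda-c_0\delta\le\kappa/g^3\le7\lambda+c_0\delta,\qquad48\le\beta_0/g^3\le400.$$

*Proof.* By Lemma III.2, $\|K^\top RK\|\le g^{-2}$ and $\|\Delta_BK\|\le g^{-6}$. The last term of (2) has modulus at most $4g^2$, and $1/g\le\delta$. Substituting (4) into (2) and using $X^*X=\sigma I$ gives

$$g^{-3}x^\top\dot Px=2\sigma\Omega+O(\delta),\qquad\Omega:=\langle Y^*Yx,\ w\Delta_AXYx\rangle.\tag{7}$$

The implied constant is absolute.

We evaluate $\Omega$ by comparing powers of $w$. By (5) and $H^*H=I$,

$$Y^*Yx=\sum_{i<m}(w/2)^i\big[E_iwH\xi+E_i\zeta+S_iw^{-1}H^*\zeta+S_i\xi\big].$$

The terms containing $H\xi$ have only exponents above $7m$. The other three terms have only exponents below $m$. Next,

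$$w\Delta_AXYx=w\Delta_AX\zeta+w^2\Delta_AXH\xi.$$

The first term has exponents in $[m+3,3m+1]$, and the second has exponents above $7m$. Hence only the terms containing $H\xi$ contribute to $\Omega$. With $\Delta_{ij}:=E_i^\top\Delta_AE_{3m-j}$, we obtain

$$\Omega=\sum_{0\le i,i',j,j'<m}2^{-i-i'-j-j'}\big\langle H\xi_{i'},\ w^{t}\Delta_{ij}H\xi_{j'}\big\rangle,\qquad t:=3m+1+i'-i-j-j'.$$

The lag $t$ lies in $[4,4m]$. The nonzero coefficients of $H$ are at the positions $8mk$ and $8mk+3m+1$. Two distinct positions differ either by $3m+1$ or by at least $5m-1>4m$. Thus only $t=3m+1$ contributes, that is, $i'=i+j+j'$. Partition $\xi_i=(y_i,z_i)$ according to (6). Then

$$\Omega=\sum_{i+j+j'<m}4^{-i-j-j'}\sum_k(F_ky_{i+j+j'})^\top\Delta_{ij}G_kz_{j'}.$$

Each inner sum has modulus at most $\lambda$, so $|\Omega|\le\sigma^3\lambda$. Conversely, let $(y,z,Z)$ attain (3) with unit vectors $y,z$. The choice $x=S_0(y,z)/\sqrt2$ and $\Delta_A=E_0ZE_{3m}^\top$ gives $\Omega=\lambda/2$. Since $\sigma\ge1$ and $2\sigma^4<7$, the bounds on $\kappa$ follow from (7).

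It remains to estimate $\beta_0$. For a unit vector $x$ in the block $q_0$, (4) gives $\|\Phi(w)x\|\ge(\sqrt\sigma-3\delta)g\ge g$ on the circle. Together with Lemma III.2, this yields

$$g\le\hat c\le2g,\qquad g^2\le\|P\|\le4g^2,\qquad\alpha\le40g^{-8},\qquad\|R^{1/2}\|\alpha\le40g^{-3}.$$

Substitute these into (1) and use $g\ge50^3$ to get $48g^3\le\beta_0\le400g^3$. ∎

Call a problem *standard* if its data are rational, $A$ is Schur with $\|A\|\le3$, $B=C=I$, and $R$ is a positive multiple of $I$. We can now state the first main result.

**Theorem IV.2.**

*(a) For each fixed $0<\eta<1/500$, it is NP-hard to distinguish standard problems with $\kappa\ge\beta_0/500$ from standard problems with $\kappa\le\eta\beta_0$.*

*(b) Assume P ≠ NP. For every efficient bound $\beta$ and every $\eta>0$, there is a standard problem with*

$$\beta\ge\beta_0/500\qquad\text{and}\qquad\kappa\le\eta\beta_0.$$

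*(c) Assume Gap-ETH. For every efficient bound $\beta$ there are a constant $c>0$ and standard problems with arbitrarily large $n$ such that*

$$\beta\ge\beta_0/500\qquad\text{and}\qquad\kappa\le(n\hat c)^{-c}\beta_0.$$

*Proof.* Given a formula and $r\le M$, construct the pair of Lemma III.1 and define $H$ by (6). Choose the least $m$ with

$$\delta\le\min\{1/50,\ 2^{-r}/(5c_0)\}.$$

Since $N\ge2^r$, we have $g=N^{O(1)}$. Round the entries of $A_0$ to $O(\log N)$ bits so that $\|A-A_0\|\le g^{-2}/2$. Set $B=C=I$ and $R=g^{10}I$. This produces a standard problem in time $N^{O(1)}$, with $n\ge m\ge r$ and $n\hat c\le N^{O(1)}$. Lemmas III.1 and IV.1 give

$$\text{satisfiable}\ \Longrightarrow\ \kappa\ge0.8g^3\ge\beta_0/500,\tag{8}$$

$$\gamma\text{-unsatisfiable}\ \Longrightarrow\ \kappa\le8e^{-\gamma r/12}g^3\le e^{-\gamma r/12}\beta_0.\tag{9}$$

For (a), take $\gamma$ from the PCP theorem and a constant $r$ with $e^{-\gamma r/12}\le\eta$. Repeating all clauses ensures $M\ge r$. The reduction then runs in polynomial time.

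For (b) and (c), consider the procedure that constructs this problem and accepts the formula when $\beta\ge0.8g^3$. It accepts every satisfiable formula, by (8) and $\beta\ge\kappa$. If it accepts a $\gamma$-unsatisfiable formula, the corresponding problem satisfies both (9) and $\beta\ge\beta_0/500$.

With $r$ as in (a), the procedure runs in polynomial time. If P ≠ NP, it must accept some $\gamma$-unsatisfiable formula. This proves (b).

For (c), take $\gamma$ and $\nu$ from Gap-ETH. Fix $b$ so that both $n\hat c$ and the running time of the procedure are at most $N^b$. Choose a rational $\mu\in(0,1)$ with $b\mu\log_2(2/\mu)<\nu$, and set $r=\lceil\mu M\rceil$. Then

$$N^b\le(2/\mu)^{br}=O(2^{\nu M}).$$

By Gap-ETH, the procedure accepts $\gamma$-unsatisfiable formulas with arbitrarily large $M$. For these, $e^{-\gamma r/12}\le(n\hat c)^{-c}$ with $c=\gamma/(12b\ln(2/\mu))$. Now (9) proves (c). ∎

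The same proof works with $B=0$. In that case $K=0$, and $P$ is computed exactly from a linear equation. The hardness therefore also holds for the discrete Lyapunov equation, and it persists when $P$ and $K$ are supplied with the data.

We next isolate the cost perturbation used in [1]. If $Q\succ0$ is itself perturbed, then $\dot P=\sum_t(L^\top)^t\Delta_QL^t$. The optimal constant is then $\|\sum_t(L^\top)^tL^t\|$, attained at $\Delta_Q=I$ (see [6]). Perturbing the factor $C$ instead leads to an exact approximation threshold.

**Theorem IV.3.** *Fix $\chi>1$ and set $\Gamma:=(\chi^{1/4}+\chi^{-1/4})/2$. Consider problems that satisfy Assumption II.1, $Q\succ0$ and $\|Q\|\|Q^{-1}\|\le\chi$.*

*(a) Let $W$ solve $W-L^\top WL=Q^{1/2}$. Then $\beta_C:=2\Gamma\|W\|$ satisfies $\kappa_C\le\beta_C\le\Gamma\kappa_C$.*

*(b) Let $1\le\Gamma'<\Gamma$. Unless P = NP, no polynomial-time algorithm returns a number in $[\kappa_C,\Gamma'\kappa_C]$ for all such rational problems. This holds even when $A$ is Schur, $\|A\|\le3$ and $C$ is diagonal, and for either of the choices $B=I$ and $B=0$.*

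*Proof.* For (a), let $x_t=L^tx$. By (2),

$$x^\top\dot Px=2\sum_t(Cx_t)^\top\Delta_Cx_t.$$

The isometry $\Delta_C=CQ^{-1/2}$ gives the value $2x^\top Wx$, so $\kappa_C\ge2\|W\|$.

The reverse estimate is the Kantorovich inequality. The spectrum of $Q^{1/2}$ lies in an interval $[\mu_1,\mu_2]$ with $\mu_2=\sqrt\chi\,\mu_1$. Hence $Q+\mu_1\mu_2I\preceq(\mu_1+\mu_2)Q^{1/2}$, and

$$\|Cx_t\|\|x_t\|\le\frac{x_t^\top(Q+\mu_1\mu_2I)x_t}{2\sqrt{\mu_1\mu_2}}\le\Gamma\,x_t^\top Q^{1/2}x_t.$$

Summing over $t$ gives $\kappa_C\le2\Gamma\|W\|$.

For (b), choose a rational $\theta>1$ with $\theta^4\le\chi$ and $(\theta+\theta^{-1})/2>\Gamma'$. Given a lossless pair, apply Lemma III.2 with

$$H(w):=\big[\,F(w^{8m})\quad\theta G(w^{8m})\,\big].$$

Let $C$ act as $\Theta:=\theta^2D+(I-D)$ on each block $q_i$ and as the identity on each block $s_i$. Then $Q$ has condition number $\theta^4$, and $CX=X\Theta$. By (2) and (4),

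$$\frac{x^\top\dot Px}{2g^2}=\Omega_C+O_\theta(\delta),\qquad\Omega_C:=\langle X\Theta Yx,\ \Delta_CXYx\rangle.$$

In (5), write $H\xi=f+\theta h$, where $Df=f$ and $Dh=0$. Then $\|f\|_2^2+\|h\|_2^2=\|\xi\|_2^2$. The function $X\zeta$ has exponents at most $3m$, while $wXH\xi$ has exponents above $7m$. Therefore

$$\begin{aligned}
\Omega_C={}&\langle X\Theta\zeta,\Delta_CX\zeta\rangle+\theta^2\langle Xf,\Delta_CXf\rangle+\theta^2\langle Xh,\Delta_CXh\rangle\\
&+\theta^3\langle Xf,\Delta_CXh\rangle+\theta\langle Xh,\Delta_CXf\rangle.
\end{aligned}\tag{10}$$

The first line has modulus at most $\sigma\theta^2(\|\zeta\|_2^2+\|\xi\|_2^2)\le\sigma\theta^2$.

Expand $X$ and $\xi$ in either inner product on the second line. The result is a combination, with weights summing to at most 16, of terms

$$\big\langle F(w^{8m})y,\ w^tZG(w^{8m})z\big\rangle,\qquad|t|<2m,\quad\|y\|,\|z\|,\|Z\|\le1.$$

Such a term vanishes if $t\ne0$ and has modulus at most $\lambda$ if $t=0$. It follows that

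$$\frac{\kappa_C}{2\sigma\theta^2g^2}\le1+32\theta\lambda+O_\theta(\delta).\tag{11}$$

Now suppose $\lambda=1$, and let $(y,z,Z)$ attain (3). We may assume $Z=DZ(I-D)$. Take $x=S_0(y,z)/\sqrt2$. Let $\Delta_C$ vanish on the blocks $s_i$ and act on each block $q_i$ as

$$\cos\phi\,I+\sin\phi\,(Z-Z^\top).$$

This is a contraction, because $Z-Z^\top$ is skew-symmetric with norm at most one. Equation (10) becomes

$$\Omega_C=\sigma\theta^2\Big[\cos\phi+\frac{\theta-\theta^{-1}}2\sin\phi\Big].$$

Maximizing over $\phi$ yields

$$\frac{\kappa_C}{2\sigma\theta^2g^2}\ge\frac{\theta+\theta^{-1}}2-O_\theta(\delta).\tag{12}$$

Use Lemma III.1 with a large constant $r$. Choose the least $m$ that brings $\delta$ below a small constant, and round $A_0$ as before. The construction takes polynomial time. For suitable constants, the right side of (12) exceeds $\Gamma'$ times the right side of (11) whenever $\lambda\le e^{-\gamma r/12}$. An algorithm as in (b) would then distinguish satisfiable from $\gamma$-unsatisfiable formulas. ∎

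We compare these results with the Frobenius norm theory of [7]. Let $\kappa_F$ be the norm of the map $(\Delta_A,\Delta_B,\Delta_C)\mapsto\dot P$ when both sides carry the Frobenius norm. Given $P$, this is the largest singular value of an explicit matrix. Each perturbation block has rank at most $n$, so

$$\kappa\le\sqrt{3n}\,\kappa_F\le\sqrt3\,n\,\kappa.$$

There are two points to draw from this comparison. First, converting from the Frobenius norm loses at most a factor of order $n$. Under Gap-ETH, Theorem IV.2(c) shows that no efficient bound reduces this loss to $n^{o(1)}$. Second, the obstruction comes from the spectral norm and needs no structure in the uncertainty, unlike [8], [9]. In particular, unless P = NP, efficiently computable upper and lower estimates in the style of [5], [6] cannot always enclose $\kappa$ within a constant factor.

## V. Conclusion

Unless P = NP, every efficient Riccati perturbation bound is, on some problems, within a fixed factor of the bound of [1] or worse, although that bound is arbitrarily conservative there. Under Gap-ETH the unavoidable loss is polynomial in $n$ and $\hat c$. For perturbations of the factor of a positive definite state cost, the Kantorovich constant is the exact threshold unless P = NP. These are worst-case statements, and the hard problems use expensive control or none. The best exponent of $n$ achievable in polynomial time remains open.

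## Appendix: Supplemental Lemmas

The quantity in the next lemma is a dual form of the parameter $\lambda_+$ of Dinur and Steurer [13], and the induction follows their factorization argument. Sampling two clauses at once supplies expansion, in the spirit of [14]. The later passage from tuples to sets follows an idea in [11]. Hardness results related to the nuclear norm problem (3) appear in quantum complexity theory [15]–[17]. We give a direct proof because we need the lossless normalization and the size bound in Lemma III.1.

Fix a formula. A *test* draws an ordered pair $v=(c_1,c_2)$ of independent uniform clauses, and then one of their six literal positions uniformly. Let $u$ be the variable in that position. A *label* of $v$ is a pair $a=(a_1,a_2)$, where $a_i$ is a satisfying assignment to the variables of $c_i$. Its *answer* $b\in\{0,1\}$ is the value given to $u$ by the assignment of the selected clause.

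Bold letters denote $r$-tuples arising from independent tests. For a nonnegative function $f(\mathbf u,\mathbf b)$, define

$$\mathcal T_rf(\mathbf v,\mathbf a):=\mathbb E\big[f(\mathbf u,\mathbf b)\mid\mathbf v\big],\qquad\|f\|^2:=\mathbb E_{\mathbf u}\sum_{\mathbf b\in\{0,1\}^r}f(\mathbf u,\mathbf b)^2.$$

In the first expression, $\mathbf b$ is the tuple of answers of $\mathbf a$.

**Lemma A.1.** *If the formula is $\gamma$-unsatisfiable, then every $f\ge0$ satisfies*

$$\mathbb E_{\mathbf v}\max_{\mathbf a}\big(\mathcal T_rf(\mathbf v,\mathbf a)\big)^2\le(1-\gamma/6)^r\|f\|^2.$$

*Proof.* First let $r=1$. For each clause $c$, choose a satisfying assignment $a_c$ that maximizes the average of $f(u,a_c(u))$ over the three positions of $c$. Call this average $h(c)$. The left side equals

$$\mathbb E\Big(\frac{h(c_1)+h(c_2)}2\Big)^2=\tfrac12\mathbb Eh^2+\tfrac12(\mathbb Eh)^2.$$

Jensen's inequality gives $\mathbb Eh^2\le\|f\|^2$. For a uniform clause and position, set $\pi_u(b):=\Pr[a_c(u)=b\mid u]$. By the Cauchy–Schwarz inequality,

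$$(\mathbb Eh)^2=\Big(\mathbb E_u\sum_b\pi_u(b)f(u,b)\Big)^2\le\|f\|^2\,\mathbb E_u\max_b\pi_u(b).$$

Assign each variable $u$ a value that maximizes $\pi_u$. This assignment violates at least a fraction $\gamma$ of the clauses, and on each violated clause $c$ it differs from $a_c$ in at least one position. Hence $\mathbb E_u\max_b\pi_u(b)\le1-\gamma/3$. This proves the case $r=1$.

For $r>1$, write $\mathbf v=(v_1,\mathbf v')$ and set

$$f_{\mathbf v'}(u_1,b_1):=\max_{\mathbf a'}\big[\mathcal T_{r-1}f(u_1,b_1,\cdot)\big](\mathbf v',\mathbf a').$$

Since $\mathcal T_r=\mathcal T_1\otimes\mathcal T_{r-1}$ and $\mathcal T_1$ preserves order,

$$\max_{\mathbf a}\mathcal T_rf(\mathbf v,\mathbf a)\le\max_{a_1}\mathcal T_1f_{\mathbf v'}(v_1,a_1).$$

The case $r=1$ bounds the mean square of the right side by $(1-\gamma/6)\,\mathbb E_{\mathbf v'}\|f_{\mathbf v'}\|^2$. Applying the induction hypothesis for each $(u_1,b_1)$ completes the proof. ∎

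*Proof of Lemma III.1.* Run $r$ independent tests. Let $V$ be the set of clauses in $\mathbf v$ and $U$ the set of variables in $\mathbf u$. Write $p$ for their joint, marginal and conditional probabilities, and keep only outcomes of positive probability. Let $\mathcal A(V)$ be the set of assignments to the variables of $V$ that satisfy all clauses of $V$. A maximum over an empty $\mathcal A(V)$ is read as zero.

There are at most $(eM/r)^{2r}$ sets $V$ and $(3eM/r)^r$ sets $U$, and $|\mathcal A(V)|\le2^{6r}$. Let $p_1(V',U')$ be the probability that one test has both clauses in $V'$ and its variable in $U'$. By inclusion–exclusion,

$$p(V,U)=\sum_{V'\subseteq V,\ U'\subseteq U}(-1)^{|V\setminus V'|+|U\setminus U'|}\,p_1(V',U')^r.$$

Since $N\ge\max\{2M,2^r\}$, all these objects can be computed in time $N^{O(1)}$.

Let $y$ have coordinates $y_{V,a}$ for $a\in\mathcal A(V)$, and let $z$ have coordinates $z_{U,b}$ for $b\in\{0,1\}^U$. The output space has an orthonormal basis consisting of vectors $\mathbf e_{V,a}$ and $\mathbf e_V$. For each index $j=(V,U,b)$, define

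$$F_j^0y:=\sqrt{p(U\mid V)}\sum_{a\in\mathcal A(V):\,a|_U=b}y_{V,a}\,\mathbf e_{V,a},\qquad G_j^0z:=\sqrt{p(V\mid U)}\;z_{U,b}\,\mathbf e_V.$$

Then $\sum_j\|F_j^0y\|^2=\|y\|^2$ and $\sum_j\|G_j^0z\|^2=\|z\|^2$. Moreover,

$$\Psi:=\sum_jF_j^0y\,(G_j^0z)^\top=\sum_{V,a}y_{V,a}\,t_{V,a}\,\mathbf e_{V,a}\mathbf e_V^\top,\qquad t_{V,a}:=\sqrt{p(V)}\;\mathbb E\bigg[\frac{z_{U,a|_U}}{\sqrt{p(U)}}\,\bigg|\,V\bigg].$$

The columns of $\Psi$ have disjoint supports, so

$$\|\Psi\|_*=\sum_V\Big(\sum_ay_{V,a}^2t_{V,a}^2\Big)^{1/2}\le\|y\|\Big(\sum_V\max_at_{V,a}^2\Big)^{1/2}.\tag{13}$$

Suppose an assignment satisfies the formula. Put $y_{V,a}=\sqrt{p(V)}$ and $z_{U,b}=\sqrt{p(U)}$ on its restrictions, and zero elsewhere. These are unit vectors, and $\|\Psi\|_*=\sum_Vp(V)=1$.

Suppose instead that the formula is $\gamma$-unsatisfiable. Set $f(\mathbf u,\mathbf b):=|z_{U,b}|/\sqrt{p(U)}$ if $\mathbf b$ lists the values at $\mathbf u$ of some $b\in\{0,1\}^U$, and set $f=0$ otherwise. Then $\|f\|=\|z\|$. Each $a\in\mathcal A(V)$ induces a label for every $\mathbf v$ with clause set $V$. Hence

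$$|t_{V,a}|\le\sqrt{p(V)}\;\mathbb E\Big[\max_{\mathbf a}\mathcal T_rf(\mathbf v,\mathbf a)\,\Big|\,V\Big].$$

Jensen's inequality, Lemma A.1 and (13) now give, for unit vectors $y,z$,

$$\|\Psi\|_*\le(1-\gamma/6)^{r/2}\le e^{-\gamma r/12}.$$

It remains to make the pair lossless. Pad with zero matrices so that $j$ ranges over $1,\dots,J$, where $J$ is a power of two. Let $(\varepsilon_{ij})$, with $0\le i<J$, be a Sylvester–Hadamard matrix. Set $\ell=J^2$ and

$$F_{iJ+j}:=J^{-1/2}\varepsilon_{ij}\,\mathbf e_i\otimes F_j^0,\qquad G_{iJ+j}:=J^{-1/2}\varepsilon_{ij}\,\mathbf e_i\otimes G_j^0.$$

Orthogonality of the columns of $(\varepsilon_{ij})$ gives $F^*F=\sum_j(F_j^0)^\top F_j^0=I$ on the unit circle, and likewise $G^*G=I$. Let $D$ project onto the coordinates $\mathbf e_i\otimes\mathbf e_{V,a}$. Finally,

$$\sum_kF_ky\,(G_kz)^\top=(I_J/J)\otimes\Psi,$$

which has the same nuclear norm as $\Psi$. This proves (a) and (b). ∎
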